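# Blind Identification of Channel Codes: How Large Can the Code Family Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In blind code identification, a receiver must decide which member of a known family of linear codes produced $N$ noisy codewords. This work asks how large that family can be. We consider binary $[n,k]$ codes with uniformly random messages, a binary symmetric channel with fixed crossover probability $p\in(0,1/2)$, any fixed error probability in $(0,1)$, and decoders of unrestricted complexity. With $r=n-k$ and $h=H_2(p)$, we show that the largest identifiable family has size $M$ given by
$$\log_2 M=r\min\Big\{k,\ \frac{Nr(1-h)}{r+Nh}\Big\}+o(n^2),$$
for every $k$ and every $N=2^{o(n)}$. It is attained by shorter random codes padded with uncoded bits. At rates above capacity the formula has a ceiling $r^2(1-h)/h$. Linearly many observations suffice to reach any fixed fraction of it, while exceeding it by a fixed factor requires exponentially many. The converse rests on a covering theorem for noisy linear codes, proved with the polynomial Freiman–Ruzsa theorem.

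## I. Introduction

A receiver that intercepts a transmission, or follows an adaptive one without signalling, has to infer the channel code from noisy codewords [1], [2]. Singh, Krishnan and Yardi [3] recently observed that the family of candidate codes is a *subspace code* in the sense of [4], used over a channel with independent bit errors. They gave a decoder based on the subspace distance. Its guarantees require received rows with fewer than $\delta/2$ errors, where $\delta$ is the least Hamming distance between distinct words of two codes in the family.

Their viewpoint turns the choice of code into a message, and so raises a capacity question: how many codes can a family contain and still be identifiable? The constituent codes need not be good error-correcting codes, and this makes the question delicate. A poor code has an output far from uniform, so each observation can say more about it. On the other hand, poor codes are scarce. We determine this trade-off exactly to first order.

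The contributions and organization are as follows.

- Section II gives the system model, earlier work and the entropy tools we use.
- Section III states the formula for the largest family, valid for fixed $p$ and subexponential $N$ (Theorem 1), and derives the jump from linear to exponential $N$ above capacity (Corollary 1). Subsections III-A and III-B prove the main technical result, which bounds the number of distinguishable codes in terms of their coding gain (Theorem 2). Subsections III-C and III-D prove the two halves of Theorem 1.
- Section IV compares the formula numerically with the elementary bounds.

*Notation:* Logarithms are to base 2. We write $H$ for entropy, $I$ for mutual information and $H_2$ for the binary entropy function. The row space of a matrix $X$ is $\langle X\rangle$, and $\chi_u(y)=(-1)^{u\cdot y}$. The vector $\mathbf e$ has i.i.d. $\mathsf{Ber}(p)$ entries. The number of $[n,k]$ codes lies between $2^{k(n-k)}$ and $4\cdot2^{k(n-k)}$ [4].

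## II. System Model and Preliminaries

We use the model of [3]. Fix $p\in(0,1/2)$, and put $h=H_2(p)$ and $r=n-k$. A code $\mathcal C$ is drawn uniformly from a known family $\mathfrak C$ of $M$ binary linear $[n,k]$ codes. The receiver sees
$$Y=AX+E,$$
where $X$ generates $\mathcal C$, the matrix $A\in\mathbb F_2^{N\times k}$ is uniform, and $E$ has i.i.d. $\mathsf{Ber}(p)$ entries. Let $M^*_\varepsilon(n,k,N)$ be the largest $M$ for which some family and some decoder have $\Pr(\hat{\mathcal C}\ne\mathcal C)\le\varepsilon$.

We describe a code by its dual $W=\mathcal C^\perp$, and write $Wy$ for the syndrome of $y$ in any basis of $W$. The rows of $Y$ are i.i.d. with law
$$P_W(y)=2^{\dim W-n}\Pr(W\mathbf e=Wy).\tag{1}$$

**Definition 1.** The *syndrome entropy*, *divergence* and *gain* of a subspace $W\subseteq\mathbb F_2^n$ are
$$S(W)=H(W\mathbf e),\qquad D(W)=\dim W-S(W),\qquad G(W)=S(W)-h\dim W.$$

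By (1), $D(W)$ is the relative entropy of $P_W$ from the uniform law. The gain equals $I(\mathbf c;\mathbf c+\mathbf e)-k(1-h)$ for a uniform codeword $\mathbf c$, so it measures the advantage of the code over $k$ uncoded bits. Conditioning on the noise outside an information set of $W$ shows that $G(W)\ge0$. For $V\subseteq W$ we also have
$$D(W)+G(W)=(1-h)\dim W,\qquad D(W)\le D(V)+\dim W-\dim V.\tag{2}$$

### A. Size of the Code Family: Literature Review

Most work on this problem concerns algorithms for recovering a code or its parameters [1]–[3], [5]. The closest to ours is that of Cluzeau and Tillich [6]. They give an information-theoretic lower bound on the number of codewords needed, and show that this number is logarithmic in $n$ for LDPC codes.

In our notation, the standard argument by Fano's inequality gives
$$(1-\varepsilon)\log M\le1+N\max_{\mathcal C\in\mathfrak C}D(\mathcal C^\perp).\tag{3}$$
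Reliably decodable codes have $D=r-nh+o(n)$. For arbitrary codes one only has $D\le r(1-h)$, which for vanishing $\varepsilon$ yields the first-order bound
$$\min\{kr,\ Nr(1-h)\}.\tag{4}$$
Once $N\ge k/(1-h)$, this is just the count of all codes.

Results on code smoothing [7] show that a typical code of rate above capacity has a nearly uniform output. To bound $M$, however, we must count the exceptions on the scale $2^{\Theta(n^2)}$.

The padded codes that turn out to be optimal here also solve a different problem. Wu [8] recently showed that this time-sharing structure minimizes the bit error rate of linear codes above capacity.

### B. Relation to Matrix Channels

Capacities of finite-field matrix channels are known when the additive error is uniform of a given rank [9]–[11]. Those channels are invariant under any change of basis in $\mathbb F_2^n$, so all subspaces of a given dimension are equally good inputs. Independent bit errors destroy this symmetry. The authors of [12] treat low-rank matrices with independent noise, but observe them through random linear measurements.

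This leaves the question: *what is the capacity of the subspace channel that underlies blind code identification?* We answer it in Section III.

### C. Entropy Tools

For independent random vectors, data processing gives the Kaimanovich–Vershik inequality
$$H(\mathbf z_1+\mathbf z_2+\mathbf z_3)-H(\mathbf z_1+\mathbf z_2)\le H(\mathbf z_1+\mathbf z_3)-H(\mathbf z_1).\tag{5}$$
We also use the theorem of Gowers, Green, Manners and Tao, which was applied to Reed–Muller codes in [14].

**Theorem A** ([13, Theorem 1.8], with both variables equal). *Let $\mathbf z,\mathbf z'$ be i.i.d. in $\mathbb F_2^m$. There is a subspace $U$ such that, for $\mathbf u$ uniform on $U$ and independent of $\mathbf z$, the nonnegative numbers*
$$a=H(\mathbf z+\mathbf u)-H(\mathbf z),\qquad b=H(\mathbf z+\mathbf u)-\dim U=H(\mathbf z\bmod U)$$
*satisfy $a+b\le11\,[H(\mathbf z+\mathbf z')-H(\mathbf z)]$.*

**Lemma 1.** *Let $T$ be a linear map on $\mathbb F_2^m$, let $\ell(z)=-\log\Pr(T\mathbf e=z)$ on its image, and put $\lambda=\log\frac{1-p}p$. For every $t$ in the image, $\ell(T\mathbf e+t)$ differs from its mean by $s$ or more with probability at most $2\exp(-2s^2/(m\lambda^2))$.*

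*Proof:* Translating a set by a unit vector changes its Bernoulli measure by a factor of at most $2^\lambda$. Hence flipping one bit of $\mathbf e$ changes $\ell(T\mathbf e+t)$ by at most $\lambda$. Apply McDiarmid's inequality [15]. ∎

## III. The Largest Identifiable Code Family

Define
$$k_0=\min\Big\{k,\ \frac{Nr(1-h)}{r+Nh}\Big\}.$$

**Theorem 1.** *Fix $p\in(0,1/2)$, $\varepsilon\in(0,1)$ and $\zeta>0$. There is $c>0$ such that, for all large $n$, all $0\le k\le n$ and all $1\le N\le2^{cn}$,*
$$\big|\log M^*_\varepsilon(n,k,N)-rk_0\big|\le\zeta n^2.$$

The value does not depend on $\varepsilon$, so the theorem includes a strong converse. Before proving it, we record its consequence above capacity.

**Corollary 1.** *Fix $p$ and $\varepsilon$ as above and $R\in(1-h,1)$. Let $k=\lfloor Rn\rfloor$ and $\mu^*=(1-R)^2(1-h)/h$. Let $N_\mu$ be the least $N$ with $M^*_\varepsilon(n,k,N)\ge2^{\mu n^2}$. For fixed $\mu$,*
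$$N_\mu=\begin{cases}\dfrac{\mu(1-R)}{h(\mu^*-\mu)}\,n+o(n),&0<\mu<\mu^*,\\[2mm] 2^{\Theta(n)},&\mu^*<\mu<R(1-R).\end{cases}$$

*Proof:* The first case, and the lower bound in the second, follow by inverting Theorem 1. For the upper bound, the mean of $\chi_u$ under $P_W$ is $0$ if $u\notin W$ and at least $(1-2p)^n$ if $u\in W$. By Hoeffding's inequality and a union bound over $u$, any code is identified from $O(n(1-2p)^{-2n})$ rows. ∎

### A. Counting Cores

Some parity checks of a code contribute almost nothing to its divergence. We first count the subspaces that have no such checks.

**Definition 2.** For $\eta>0$, a subspace $W$ is an *$\eta$-core* if $D(W)-D(W')\ge\eta(\dim W-\dim W')$ for every subspace $W'\subseteq W$.

Every $W$ contains an $\eta$-core $V$ with
$$D(V)\ge D(W)-\eta n.\tag{6}$$
Indeed, any $V\subseteq W$ that maximizes $D(V)-\eta\dim V$ has both properties.

**Lemma 2.** *Fix $\eta>0$. The number of $\eta$-cores of dimension $w$ and gain at most $x$ is at most $2^{wx/h+o(n^2)}$, uniformly in $w$ and $x\ge0$.*

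*Proof:* Fix $\gamma\in(0,h)$. Implied constants may depend on $p,\gamma,\eta$. Let $T$ be a $w\times n$ matrix with columns $t_1,\dots,t_n$ whose row space $W$ is such a core. Put $\mathbf z_B=\sum_{i\in B}e_it_i$ and $\mathbf z=T\mathbf e$.

Choose an inclusion-maximal set $B$ with $H(\mathbf z_B)\ge(h-\gamma)|B|$. Since $H(\mathbf z_B)\le S(W)\le hw+x$,
$$|B|\le w+(x+\gamma n)/h.\tag{7}$$
By maximality, every column outside $B$ belongs to
$$\Omega=\{t\in\mathbb F_2^w:\ H(\mathbf z_B+e_0t)\le H(\mathbf z_B)+h-\gamma\},$$
where $e_0$ is a fresh $\mathsf{Ber}(p)$ bit. This set contains $0$ and depends only on the columns in $B$. We claim that
$$\log|\Omega|=O(n/\log n).\tag{8}$$

For $t\in\Omega$ we have $H(e_0\mid\mathbf z_B+e_0t)\ge\gamma$. By Fano's inequality, the laws of $\mathbf z_B$ and $\mathbf z_B+t$ are at total variation distance at most $1-H_2^{-1}(\gamma)$. In particular, $t$ lies in the span of the columns in $B$.

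Let $\ell(z)=-\log\Pr(\mathbf z_B=z)$. By Lemma 1, $\ell(\mathbf z_B)$ and $\ell(\mathbf z_B+t)$ concentrate within $O(\sqrt n)$ of their means. Their laws overlap by a constant, so the means differ by $O(\sqrt n)$. If $\mathbf t$ is independent and uniform on $\Omega$, Gibbs' inequality gives
$$H(\mathbf z_B+\mathbf t)\le\mathbb E\,\ell(\mathbf z_B+\mathbf t)\le H(\mathbf z_B)+O(\sqrt n).$$

We now pass to iterated sums, as in the asymmetric Balog–Szemerédi–Gowers theorem [16]. Let $\mathbf s_q$ be a sum of $q$ independent copies of $\mathbf t$. Repeated use of (5) gives $H(\mathbf z+\mathbf s_q)\le H(\mathbf z)+O(q\sqrt n)$. Since $H(\mathbf s_q)$ is nondecreasing and at most $n$, some power of two $q\le n^{1/4}$ has $H(\mathbf s_{2q})-H(\mathbf s_q)=O(n/\log n)$.

Apply Theorem A to this $\mathbf s_q$, obtaining $U$ with $a,b=O(n/\log n)$. Then $\dim U\ge\log|\Omega|-b$, and by (5),
$$H(\mathbf z+\mathbf u)\le H(\mathbf z+\mathbf s_q+\mathbf u)\le H(\mathbf z+\mathbf s_q)+a\le H(\mathbf z)+O(n/\log n).$$
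The subspace $W'=\{yT:y\in U^\perp\}$ has codimension $\dim U$ in $W$, and $H(\mathbf z+\mathbf u)=S(W')+\dim U$. As $W$ is a core,
$$\eta\dim U\le D(W)-D(W')=H(\mathbf z+\mathbf u)-H(\mathbf z)=O(n/\log n).$$
This proves (8).

To specify $T$, give $B$, the columns in $B$, and one element of $\Omega$ for each other column. By (7) and (8), there are at most $2^{w^2+wx/h+\gamma n^2/h+o(n^2)}$ possibilities. Each $W$ arises from at least $2^{w^2-2}$ matrices, and $\gamma$ is arbitrary. ∎

### B. A Covering Theorem for Noisy Codes

Passing to a core loses at most $\eta n$ bits of divergence. A receiver with many observations can detect far smaller differences, so some of the discarded checks must be restored. We will see that it suffices to restore those that are close to a parity predictable from the syndrome of the core.

**Definition 3.** The *predictability* of $u\in\mathbb F_2^n$ from a subspace $V$ is
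$$F_V(u)=\mathbb E\big[\,\mathbb E[\chi_u(\mathbf e)\mid V\mathbf e]^2\,\big].$$

This function is constant on cosets of $V$ and equals $1$ on $V$.

**Lemma 3.** *For every $\zeta>0$ there is $\beta>0$ such that, for all large $n$ and all $V$, at most $2^{S(V)/h+\zeta n}$ vectors $u$ have $F_V(u)\ge2^{-\beta n}$.*

*Proof:* We may assume $\zeta<1$. Put $\tau=\zeta/4$ and choose $q$ with $(1-\tau^2h^2)^q\le\tau$. Let $\pi_i=\mathbb E\big[\mathbb E[(-1)^{e_i}\mid V\mathbf e,e_{<i}]^2\big]$. We use the standard bounds
$$1-t^2\le H_2\big(\tfrac{1-t}2\big)\le\sqrt{1-t^2}.$$
The chain rule gives $nh-S(V)\le\sum_i\min\{h,\sqrt{1-\pi_i}\}$. So at least $n-S(V)/h-\tau n$ indices have $\sqrt{1-\pi_i}>\tau h$, and these satisfy $\pi_i^q\le\tau$.

Take independent copies $\mathbf e^1,\dots,\mathbf e^q$ of $\mathbf e$. Let $\mathbf s$ be their sum and $J=(V\mathbf e^1,\dots,V\mathbf e^q)$. Given $J$ and the first $i-1$ bits of every copy, the bias of $s_i$ is a product of $q$ independent biases, so its mean square is $\pi_i^q$. Therefore
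$$H(\mathbf s\mid J)\ge\sum_i(1-\pi_i^q)\ge n-S(V)/h-2\tau n.$$

Both $(\mathbf s,J)$ and $J$ are linear functions of $qn$ Bernoulli bits. By Lemma 1, the event
$$\mathcal E=\big\{P_{\mathbf s|J}(\mathbf s\mid J)\le2^{S(V)/h+3\tau n-n}\big\}$$
fails with probability at most $2^{-cn}$ for large $n$, where $c\in(0,\tau]$ depends only on $p$ and $\tau$. Put $\nu_J(u)=\mathbb E[\chi_u(\mathbf s)1_{\mathcal E}\mid J]$. Parseval's identity gives
$$\sum_u\nu_J(u)^2\le2^{S(V)/h+3\tau n}.$$
Without the indicator, the mean square of $\nu_J(u)$ would be $F_V(u)^q$. Hence $\mathbb E\,\nu_J(u)^2\ge F_V(u)^q-2\cdot2^{-cn}$. With $\beta=c/(2q)$, each $u$ in the statement contributes at least $2^{-\tau n}$ to the expected sum, for large $n$. ∎

**Theorem 2.** *Fix $p\in(0,1/2)$ and $\zeta>0$. There is $c>0$ such that the following holds for all large $n$, all $r\le n$ and all $x\in[0,n]$. There is a list $\mathfrak L$ of at most $2^{rx/h+\zeta n^2}$ subspaces such that every $W$ of dimension $r$ and gain at most $x$ satisfies*
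$$\|P_W-P_{\widetilde W}\|_{\rm TV}\le2^{-cn}\quad\text{for some }\widetilde W\in\mathfrak L.$$

*Proof:* We build the list at a slightly lower noise level $p'$, and mark quantities at that level with a prime. Given a small $\tau\in(0,h/2)$, choose the following in order.

1. Choose $0<p'<p$ with $h'\ge h-\tau$. Write $\mathbf e=\mathbf e'+\mathbf e''$ with independent Bernoulli vectors, and let $\rho\in(0,1)$ be the correlation coefficient of $e_i'$ and $e_i$.
2. Take $\beta$ from Lemma 3 at level $p'$, with $\tau$ in place of $\zeta$.
3. Choose $\sigma\in(0,1/2)$ with $H_2(\sigma)+\lambda'\sigma\le\min\{\beta/2,\tau\}$.
4. Choose $0<\eta<\min\{\tau,\ \beta/4,\ \sigma\log(1/\rho)\}$.

Given $W$, let $V\subseteq W$ be an $\eta$-core at level $p'$ that satisfies (6). Let $\Lambda$ be the set of vectors within Hamming distance $\sigma n$ of $\{u:F'_V(u)\ge2^{-\beta n}\}$. Put
$$\widetilde W=\operatorname{span}(W\cap\Lambda),$$
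so that $V\subseteq\widetilde W\subseteq W$. Let $\mathfrak L$ consist of these subspaces.

*Size of the list.* Since $S'(W)\le S(W)$, equations (2) and (6) give
$$G'(V)\le G'(W)+\eta n\le x+2\tau n.$$
Thus $G'(V)/h'\le x/h+O(\tau n)$, with a constant that depends only on $p$. By Lemma 2, there are at most $2^{vx/h+O(\tau n^2)}$ choices of $V$ of dimension $v$.

The set $\Lambda$ depends only on $V$. By Lemma 3, it is a union of at most
$$2^{S'(V)/h'+2\tau n-v}=2^{G'(V)/h'+2\tau n}\le2^{x/h+O(\tau n)}$$
cosets of $V$. The space $\widetilde W$ is spanned by $V$ and $r-v$ of these cosets, with repetition allowed. Multiplying and summing over $v$ gives $|\mathfrak L|\le2^{rx/h+O(\tau n^2)}$, which suffices for small $\tau$.

*Truncation.* Let $|\phi|\le1$ be a test function. Let $\psi$ be the part of its Fourier expansion with frequencies in $W\setminus\widetilde W$. This is the average of $\phi$ over translations by $W^\perp$ minus its average over translations by $\widetilde W^\perp$, so $|\psi|\le2$. With $f=P'_W/P'_V$ and $\mathbf c$ uniform on $V^\perp$,
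$$\mathbb E_{P_W}\phi-\mathbb E_{P_{\widetilde W}}\phi=\mathbb E_{P_W}\psi=\mathbb E\big[f(\mathbf c+\mathbf e')\,\psi(\mathbf c+\mathbf e)\big].\tag{9}$$
Let $g=f\cdot1\{f\le2^{2\eta n}\}$. By (1), $\log f(\mathbf e')$ has mean $D'(W)-D'(V)\le\eta n$. Since $f$ is invariant under $W^\perp$, two applications of Lemma 1 give
$$\mathbb E(f-g)(\mathbf c+\mathbf e')=\Pr\big(f(\mathbf e')>2^{2\eta n}\big)\le2^{-\Omega(n)}.$$
We may therefore replace $f$ by $g$ in (9). Note that $\mathbb E\,g(\mathbf c+\mathbf e')^2\le2^{2\eta n}$.

*Splitting by cosets.* For a coset $\xi$ of $V$, let $g_\xi$ and $\psi_\xi$ be the parts of $g$ and $\psi$ with frequencies in $\xi$. Write $\|g_\xi\|^2=\mathbb E\,g_\xi(\mathbf e')^2$ and $\|\psi_\xi\|^2=\mathbb E\,\psi_\xi(\mathbf e)^2$. Averaging over $\mathbf c$ removes all cross terms, so
$$\mathbb E\big[g(\mathbf c+\mathbf e')\psi(\mathbf c+\mathbf e)\big]=\sum_\xi\mathbb E\big[g_\xi(\mathbf e')\psi_\xi(\mathbf e)\big],\tag{10}$$
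and likewise $\sum_\xi\|g_\xi\|^2\le2^{2\eta n}$ and $\sum_\xi\|\psi_\xi\|^2\le4$.

Only cosets $\xi\subseteq W\setminus\widetilde W$ contribute to (10). Fix one, and take $u\in\xi$. Then $u\notin\Lambda$, and $g_\xi$ is $\chi_u$ times a function of the $V$-syndrome. For every $z$ of weight at most $\sigma n$, Cauchy–Schwarz gives
$$\big|\mathbb E[g_\xi(\mathbf e')\chi_z(\mathbf e')]\big|\le\|g_\xi\|\sqrt{F'_V(u+z)}\le2^{-\beta n/2}\|g_\xi\|.\tag{11}$$

*Using the extra noise.* For a set $K$ of coordinates, let $\varphi'_K$ be the product over $i\in K$ of the variables $(-1)^{e'_i}$, each normalized to mean $0$ and variance $1$. Define $\varphi_K$ similarly from $\mathbf e$. These are the usual biased orthonormal bases [17], and $\mathbb E[\varphi'_K\varphi_{K'}]=\rho^{|K|}1\{K=K'\}$.

Each $\varphi'_K$ is a combination of characters $\chi_z$ with $z$ supported in $K$, with total absolute coefficient $2^{\lambda'|K|/2}$. By (11),
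$$\sum_{|K|\le\sigma n}\mathbb E[g_\xi(\mathbf e')\varphi'_K]^2\le2^{(H_2(\sigma)+\lambda'\sigma-\beta)n}\|g_\xi\|^2\le2^{-\beta n/2}\|g_\xi\|^2.$$
Expanding both functions and splitting at degree $\sigma n$, we get
$$\big|\mathbb E[g_\xi(\mathbf e')\psi_\xi(\mathbf e)]\big|\le(2^{-\beta n/4}+\rho^{\sigma n})\,\|g_\xi\|\,\|\psi_\xi\|.$$
By Cauchy–Schwarz, (10) is at most $2^{1+\eta n}(2^{-\beta n/4}+\rho^{\sigma n})$ in absolute value. This is exponentially small by the choice of $\eta$. ∎

### C. The Converse

Codes of small gain have few distinguishable outputs, while codes of large gain have small divergence. Balancing the two effects gives the formula.

*Proof of the upper bound in Theorem 1:* Consider a family of $M$ codes with disjoint decision regions $\mathcal D_W$, indexed by the duals, such that
$$\sum_WP_W^{\otimes N}(\mathcal D_W)\ge(1-\varepsilon)M.\tag{12}$$
Let $2c$ be the constant of Theorem 2 for $\zeta/2$, and let $N\le2^{cn}$. Put
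$$x=\frac{Nhr(1-h)}{r+Nh}\ \text{ if }N\le n^2,\qquad x=r(1-h)\ \text{ if }N>n^2.$$
In both cases $rx/h=Nr^2(1-h)/(r+Nh)+O(n)$.

For a code with $G(W)\le x$, replacing $P_W$ by $P_{\widetilde W}$ changes its term by at most $N2^{-2cn}=o(1)$. The terms with the same $\widetilde W$ then sum to at most $1$. So these codes contribute at most $2^{rx/h+\zeta n^2/2}+o(M)$ to (12).

Codes with $G(W)>x$ exist only when $N\le n^2$. For them, $\log\big(2^{Nn}P_W^{\otimes N}(Y)\big)$ has mean
$$ND(W)\le N\big(r(1-h)-x\big)=rx/h.$$
By Lemma 1 with $m=Nn\le n^3$, it exceeds its mean by $\zeta n^2/2$ with probability $o(1)$. Hence
$$P_W^{\otimes N}(\mathcal D_W)\le2^{rx/h+\zeta n^2/2}\,2^{-Nn}|\mathcal D_W|+o(1),$$
and these codes also contribute at most $2^{rx/h+\zeta n^2/2}+o(M)$.

Thus $\log M\le rx/h+\zeta n^2/2+O(1)$. Together with $M\le4\cdot2^{kr}$, this proves the bound. ∎

### D. Achievability by Padded Codes

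We use codes of the form $\mathcal C'\times\mathbb F_2^{k-k'}$, where $\mathcal C'$ is a random $[r+k',k']$ code and $k'$ is just below $k_0$. Their analysis needs a contraction inequality, which again follows from Lemma 2.

**Lemma 4.** *Let $X\in\mathbb F_2^{k\times n}$ be uniform with $k\le(1-h)n$, and put $\theta=1-hn/(n-k)$. Let $J$ be any finitely valued random variable. Given $(X,J)$, let $\mathbf c_0,\mathbf c_1$ be independent and uniform on $\langle X\rangle$, and let $\mathbf e$ be independent of all of these. Then, uniformly in $k$ and $J$,*
$$n-H(\mathbf c_1+\mathbf e\mid J)\le\theta\,[\,n-H(\mathbf c_1\mid J)\,]+67\,I(\mathbf c_0;\mathbf c_1\mid J)+o(n).$$

*Proof:* Fix $\eta>0$. A given $w$-dimensional subspace lies in $\langle X\rangle^\perp$ with probability $2^{-kw}$. By Lemma 2 and a union bound, with probability $1-o(1)$ no $\eta$-core of dimension at least $\eta n$ and gain at most $h(k-\eta n)$ lies in $\langle X\rangle^\perp$. Also, $X$ has rank $k$ with probability $1-o(1)$. On these events, (2) and (6) show that every $W\subseteq\langle X\rangle^\perp$ satisfies
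$$D(W)\le\max\{0,\ (1-h)\dim W-hk\}+2\eta n\le\theta\dim W+2\eta n,\tag{13}$$
where the second step uses $\dim W\le n-k$.

Next we reveal $\mathbf c_0$, in the spirit of pinning [18], and use the entropic Balog–Szemerédi–Gowers argument [19]. Put
$$J'=(J,\mathbf c_0),\quad h_1=H(\mathbf c_1\mid J),\quad h_2=H(\mathbf c_1\mid J'),\quad \iota=h_1-h_2=I(\mathbf c_0;\mathbf c_1\mid J).$$
Let $\tilde{\mathbf c}$ be a conditionally independent copy of $\mathbf c_1$ given $J'$. The sum $\mathbf c_1+\tilde{\mathbf c}$ is a function of each of the pairs $(\mathbf c_1,\tilde{\mathbf c})$ and $(\mathbf c_1+\mathbf c_0,\tilde{\mathbf c}+\mathbf c_0)$. Given $J$, each of these four vectors has entropy $h_1$, and together they have entropy $h_1+2h_2$. Submodularity gives $H(\mathbf c_1+\tilde{\mathbf c}\mid J)\le3h_1-2h_2$, and so
$$H(\mathbf c_1+\tilde{\mathbf c}\mid J')-h_2\le3\iota.$$

For each value $j$ of $J'$, apply Theorem A to the conditional law of $\mathbf c_1$. This yields $U,a,b$, depending on $j$, with $\mathbb E[a+b]\le33\iota$. By (5),
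$$H(\mathbf c_1+\mathbf e\mid J'=j)\ge H(\mathbf u+\mathbf e)-a=n-D(U^\perp)-a.$$
Let $W=U^\perp\cap\langle X\rangle^\perp$. Its expected codimension in $U^\perp$ is $H(\mathbf c_1\bmod U\mid X,J')\le\mathbb Eb$. Also $\mathbb E\dim U^\perp\le n-h_2+\mathbb Eb$. Combining these facts with (2) and (13),
$$n-H(\mathbf c_1+\mathbf e\mid J)\le\theta(n-h_2)+\mathbb E[a+2b]+2\eta n+o(n).$$
The lemma follows, since $h_2=h_1-\iota$, $0\le\theta\le1$ and $\eta$ is arbitrary. ∎

**Lemma 5.** *Fix $R\in(0,1-h)$ and put $\alpha=R(1-R)/(1-R-h)$. Let $A$ and $X$ be independent and uniform, with $k=Rn+o(n)$ and $N=\alpha n+o(n)$. Then $H(AX\mid Y)=o(n^2)$.*

*Proof:* The definition of $\alpha$ says that
$$(1-R)(1-R/\alpha)=h.\tag{14}$$
In particular, both $R$ and $R/\alpha$ are less than $1-h$. Let $\Phi(N,n,k)=Nn-H(Y)$. Counting matrices of rank at most $k$ and using (14),
$$H(AX)\le k(N+n-k)+2=(1-h)Nn+o(n^2).$$
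Since $H(AX\mid Y)=H(AX)-(1-h)Nn+\Phi$, it suffices to show that $\Phi=o(n^2)$.

We grow all three dimensions together, as in the cavity scheme of [20]. Write $m$ for the length in the statement, fix $\eta>0$, and consider the points
$$(N,n,k)=t(\alpha,1,R)+O(\sqrt m),\qquad\eta m\le t\le m.$$
Let $\partial_N,\partial_n$ be forward differences and $\partial_k$ the backward difference. Let $\mathbf a_i$ be the columns of $A$ and $\mathbf x_i$ the rows of $X$. Put $\Gamma=I(\mathbf x_1;Y)$ and $\Gamma^*=I(\mathbf a_1;Y)$. The quantities $\Gamma,\Gamma^*$ and all first differences of $\Phi$ are $O(m)$.

Revealing the independent vectors $\mathbf a_1,\mathbf x_1$ reduces $k$ by one, so
$$\partial_k\Phi=-I(\mathbf a_1,\mathbf x_1;Y)\le-\Gamma-\Gamma^*.\tag{15}$$

Adding a row gives $\partial_N\Phi=n-H(\mathbf c_1+\mathbf e\mid Y)$, which we bound by Lemma 4 with $J=Y$. The model is invariant under $(A,X)\mapsto(AQ^{-1},QX)$ for invertible $Q$. So $(\mathbf c_0,\mathbf c_1,Y)$ has the law of $(\mathbf x_1,\mathbf x_2,Y)$ when the two message vectors are linearly independent, which fails with probability at most $3\cdot2^{-k}$. Consequently
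$$H(\mathbf c_1\mid Y)=n-\Gamma+o(m),$$
$$H(\mathbf c_1\mid\mathbf c_0,Y)\ge H(\mathbf x_2\mid\mathbf a_1,\mathbf x_1,Y)-o(m)=n-\Gamma(N,n,k-1)-o(m).$$
By (14), $\theta=R/\alpha+o(1)$ here, and $\theta=R+o(1)$ for the transposed model. Lemma 4 therefore gives
$$\partial_N\Phi\le\tfrac R\alpha\Gamma-67\,\partial_k\Gamma+o(m),\qquad\partial_n\Phi\le R\,\Gamma^*-67\,\partial_k\Gamma^*+o(m).$$
When these are combined with (15), the main terms cancel:
$$\alpha\,\partial_N\Phi+\partial_n\Phi+R\,\partial_k\Phi\le-67\,\partial_k(\alpha\Gamma+\Gamma^*)+o(m).\tag{16}$$

Let a bar denote the average over a cube of side $\lfloor\sqrt m\rfloor$ with its corner at the given point. If a function is $O(m)$, a unit shift changes its average by $O(\sqrt m)$. So the average of the right side of (16) is $o(m)$.

Put $s=m^{1/4}$ and $z_j=\lfloor js(\alpha,1,R)\rfloor$. Moving from $z_j$ to $z_{j+1}$ by unit steps,
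$$\bar\Phi(z_{j+1})-\bar\Phi(z_j)=s\,\overline{(\alpha\partial_N\Phi+\partial_n\Phi+R\partial_k\Phi)}(z_j)+O(m)\le o(sm).$$
Sum this over $\eta m\le js\le m$, and use $|\bar\Phi-\Phi|=O(m^{3/2})$ and $0\le\Phi\le Nn$. At the point in the statement we obtain $\Phi\le\alpha\eta^2m^2+o(m^2)$, and $\eta$ is arbitrary. ∎

*Proof of the lower bound in Theorem 1:* Suppose the bound fails along a sequence of triples $(n,k,N)$ with $n\to\infty$. Then $rk_0>\zeta n^2$, so we may assume that $r/n$ and $k_0/n$ have positive limits. Fix a small $\tau>0$, and put
$$k'=\lfloor(1-\tau)k_0\rfloor,\qquad n'=r+k',\qquad N'=\Big\lfloor\frac{k'r}{r(1-h)-k'h}\Big\rfloor.$$
The definition of $k_0$ gives $k_0r\le N\big(r(1-h)-k_0h\big)$. Hence $N'\le N$, the ratio $k'/n'$ tends to some $R\in(0,1-h)$, and $N'=\alpha n'+o(n)$ with $\alpha$ as in Lemma 5.

In the model with parameters $(N',n',k')$, list the row spaces of all values of $AX$ with posterior probability at least $2^{-\tau n^2}$. This list has at most $2^{\tau n^2}$ members. By Lemma 5 and Markov's inequality, it contains $\langle AX\rangle$ with probability $1-o(1)$. Since $R<\min\{1,\alpha\}$, both $A$ and $X$ have rank $k'$ with probability $1-o(1)$. So for a uniformly random $[n',k']$ code, the list contains the transmitted code with probability $1-o(1)$.

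Choose a uniformly random family of $M=\lceil2^{rk'-2\tau n^2}\rceil$ distinct $[n',k']$ codes, and decode to a member that appears in the list. A wrong member appears with probability at most $(M-1)2^{\tau n^2}/(2^{rk'}-1)=o(1)$. Some family therefore has error probability $o(1)$.

Replace each of its codes $\mathcal C'$ by the $[n,k]$ code $\mathcal C'\times\mathbb F_2^{k-k'}$, and let the receiver ignore the extra rows and columns. Then $\log M\ge rk_0-3\tau n^2-n$, which is a contradiction for $\tau<\zeta/4$. ∎

**Remark 1.** If $k_0<k$, then $rk_0=N(r-nh)+Nh(k-k_0)$. For $N=O(n)$ and vanishing $\varepsilon$, the first term is the first-order bound that (3) gives for reliably decodable codes. The second term is what is gained by leaving $k-k_0$ message bits unprotected. □

**Remark 2.** Padded families have $\delta=1$, but this can be avoided. For small $\tau>0$ and $r\ge\tau n$, build the family at length $n-\lceil\tau n\rceil$. Then encode all its words with one systematic linear code of length $n$ that meets the Gilbert–Varshamov bound. The receiver ignores the added bits. This gives $\delta\ge(H_2^{-1}(\tau)-o(1))n$ and lowers $\log M$ by only $O(\tau n^2)$. □

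## IV. Numerical Illustration

The table evaluates the limit of $(\log M)/n^2$ for $h=1/2$, that is, $p\approx0.11$, with vanishing error probability. The entries come from the formulas and are not simulations.

| $k/n$ | $N$ | Bound (3), decodable codes | Theorem 1 | Bound (4) |
|---|---|---|---|---|
| 0.40 | $n$ | 0.100 | 0.164 | 0.240 |
| 0.40 | $2n$ | 0.200 | 0.225 | 0.240 |
| 0.75 | $n$ | none exist | 0.0417 | 0.125 |
| 0.75 | $4n$ | none exist | 0.0556 | 0.1875 |
| 0.75 | $n^{10}$ | none exist | 0.0625 | 0.1875 |

At rate $0.4$ with $N=n$, the choice of a padded code conveys about 64% more bits than (3) allows for decodable codes. At rate $0.75$, no subexponential number of observations conveys more than a third of the bits needed to name an arbitrary code.

## V. Conclusion and Future Work

For a fixed binary symmetric channel and subexponentially many observations, we determined the logarithm of the size of the largest identifiable family of $[n,k]$ codes up to $o(n^2)$. The formula comes from Theorem 2: to first order, each bit of coding gain supports at most $r/h$ bits of code identity.

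Our families are random, the decoder is exhaustive, and the error term is not quantified. It remains open how large a family can be identified in polynomial time, for instance by the decoder of [3]. It would also be interesting to find the answer for $N=2^{\Theta(n)}$, where the ceiling gives way, and for the erasure and Gaussian channels.
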